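# Optimal (s, S) Policies Are NP-Hard to Find for Binary-Encoded Demands, Even When Every Policy Is Easy to Evaluate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of the stationary single item inventory model with a setup cost, backlogging, finitely supported i.i.d. demands, convex piecewise linear one-period costs and the average cost criterion. All data, including the error tolerance ε, are written in binary. If the demand takes a fixed number of values, every (s, S) policy can be evaluated in polynomial time. Nevertheless, finding an optimal policy is NP-hard with 15 demand values, linear holding and backlogging costs and zero lead time. With an unrestricted number of values, evaluation is #P-equivalent, while the threshold version of optimization is NP^PP-complete. On the positive side, if demands are at most $d$, every optimal order-up-to level lies within $O(d\log 2d)$ of the upper bound of Zheng and Federgruen, whatever the cost parameters. This yields an ε-optimal policy in time polynomial in $d$ and the input length.

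---

Consider an item with independent, identically distributed demands, backlogged shortages and a fixed charge $K$ per order. Its long-run average cost is minimized by an (s, S) policy, which restores the inventory position to $S$ whenever it is at most $s$ (Iglehart 1963, Veinott 1966). Exact methods for finding the two parameters include those of Veinott and Wagner (1965), Archibald and Silver (1978) and Federgruen and Zipkin (1984). Zheng and Federgruen (1991) showed that the whole search needs at most 2.4 times the work of evaluating one particular policy by the renewal recursion. Feng and Xiao (2000) refined their method.

These algorithms visit the inventory levels between $s$ and $S$ one at a time. With linear costs and a fixed demand distribution, the number of levels grows like $\sqrt K$, which is exponential in the length of the input. Two questions therefore remain. Can an optimal policy be found in polynomial time? And does optimization stay as easy as evaluation when policies are evaluated by the best available means?

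We answer both questions, as summarized in Table I. The main result is the second row: unless P = NP, optimization is strictly harder than evaluation.

**Table I.** Complexity with rational data and a tolerance ε written in binary

| Demand distribution | Evaluating a policy | Optimizing | Theorem |
|---|---|---|---|
| Given as a full table $p_1,\dots,p_d$ | polynomial | polynomial | 2 |
| At most $k$ values in binary, $k\ge15$ fixed | polynomial | NP-complete | 3 |
| Any finite list of values in binary | #P-equivalent | NP^PP-complete | 4 |

Completeness refers to the threshold problem defined in Section 1. The upper bounds hold for all convex piecewise linear one-period costs. The lower bounds hold with linear costs and zero lead time. They use exponentially large demand values and exponentially small cost differences, so they are consistent with the pseudopolynomial bound of Zheng and Federgruen.

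To our knowledge, neither a polynomial algorithm nor a hardness result was known for this stationary problem. The closest result is that of Halman et al. (2009), who prove #P-hardness for a finite horizon model in which the demand distribution may change from period to period. Here the instance must be encoded in a single distribution, and the decision consists of two integers.

Section 1 sets up the model. Section 2 derives a new lower bound for optimal order-up-to levels, and Section 3 turns it into an algorithm. Sections 4 and 5 treat the second and third rows of the table. The Appendix compares the results with earlier work and records their limits.

## 1. NOTATION AND PRELIMINARIES

Let

- $D$ = the one-period demand, a positive integer with $k$ possible values, the largest being $d$;
- $p_j=\Pr(D=j)$, $\mu=ED$ and $\mu_2=ED^2$;
- $K>0$ = the setup cost;
- $G(y)$ = the expected one-period cost at the integer inventory position $y$;
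- $y^*$ = the smallest minimizer of $G$.

We assume that $G$ is convex and tends to infinity as $|y|\to\infty$. In computational statements all data are rational, and $G$ is given as the maximum of a list of affine functions. The *standard model* is the case

$$G(y)=hE(y-D)^++bE(D-y)^+,\qquad h,b>0 .$$

Excluding zero demands loses nothing: one may condition on $D>0$, keep $G$, and multiply $K$ by $\Pr(D>0)$.

Let $T_n$ be the sum of the first $n$ demands, with $T_0=0$, and put

$$m(j)=\sum_{n\ge0}\Pr(T_n=j),\qquad R(x)=\sum_{0\le j\le x}m(j),\qquad R_1(x)=\sum_{0\le j\le x}j\,m(j).$$

Note that $m(0)=1$ and $m(j)\le1$. The average cost of a policy is (Veinott and Wagner)

$$c(s,S)=\frac{K+\sum_{j=0}^{S-s-1}m(j)G(S-j)}{R(S-s-1)}. \tag{1}$$

Its minimum $c^*$ satisfies $G(y^*)<c^*\le G(y^*)+K$. Let $N$ be the number of integers $y$ with $G(y)\le G(y^*)+K$. Then $\log N$ is polynomial in the input length.

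For $x\ge0$, define the overshoot $O_x=\min\{T_n-x:T_n>x\}\in\{1,\dots,d\}$. Stop the martingales $T_n-n\mu$ and $T_n^2-\sum_{i<n}(2\mu T_i+\mu_2)$ when $T_n$ first exceeds $x$. This gives Wald's identities

$$\mu R(x)=x+EO_x,\qquad 2\mu R_1(x)+\mu_2R(x)=E(x+O_x)^2. \tag{2}$$

We study three problems. Each includes a rational $\varepsilon>0$ in its input.

- **Evaluation:** given $(s,S)$, compute $c(s,S)$ to within $\varepsilon$.
- **Optimization:** find $(s,S)$ with $c(s,S)\le c^*+\varepsilon$.
- **Threshold:** given $c$, and the promise that $c^*\le c$ or $c^*\ge c+\varepsilon$, decide which holds.

Threshold is said to belong to a complexity class if some language in the class agrees with it whenever the promise holds. Lower bounds for Optimization apply, in particular, to finding an exactly optimal policy.

By (1), Evaluation reduces to computing $R$ and $R_1$, to polynomially many bits, at two points for each affine piece of $G$.

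For $c>G(y^*)$, write $I_c=\{y:G(y)\le c\}=\{s_c+1,\dots,\bar S_c\}$ and

$$f_c(y)=(c-G(y))^+,\qquad \Phi_c(S)=\sum_{j\ge0}m(j)f_c(S-j).$$

The function $\Phi_c$ vanishes to the left of $I_c$ and satisfies $\Phi_c(S)=E\Phi_c(S-D)$ to its right. Its maximum $\Phi_c^*$ is therefore attained in $I_c$. This parametric view is standard; see Zheng (1991) and Feng and Xiao.

**Lemma 1.**

a. *$c^*\le c$ if and only if $\Phi^*_c\ge K$. In that case $c(s_c,S)\le c$ for every maximizer $S\in I_c$ of $\Phi_c$.*

b. *$\Phi^*_{c^*}=K$, and the order-up-to level of any optimal policy maximizes $\Phi_{c^*}$.*

c. *If $\Phi_c^*\le K-\eta$ with $\eta>0$, then $c^*\ge c+\eta/N$.*

**Proof.** By (1),

$$[c(s,S)-c]\,R(S-s-1)=K-\sum_{j<S-s}m(j)[c-G(S-j)]\ \ge\ K-\Phi_c(S), \tag{3}$$

with equality when $s=s_c$ and $S\in I_c$. This proves a. If $\Phi^*_{c^*}>K$, the equality case gives a policy that costs less than $c^*$. Hence $\Phi^*_{c^*}=K$, and (3) gives the rest of b. By a, some optimal policy has $S-s\le N$. Applying (3) to it proves c. ∎

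Both hardness proofs use the following special case. For rational $B>0$, let

$$J(x)=\sum_{j=0}^{x}m(j)(B-x+j),\qquad J^*=\max_{0\le x\le B}J(x).$$

**Lemma 2.** *In the standard model with $h=1$ and $b=(K+B+1)/p_d$, put $c=d-\mu+B$. If $J^*\ge K$, then $c^*\le c$. If $J^*\le K-\eta$ with $\eta>0$, then $c^*\ge c+\eta/(K+1)$.*

**Proof.** We have $G(d+x)=d-\mu+x$ for $x\ge0$. Also, $G(d-1)-G(d)=bp_d-(1-p_d)>K+B$. Thus $N\le K+1$, $I_c=\{d,\dots,d+\lfloor B\rfloor\}$, and $\Phi_c(d+x)=J(x)$ on $I_c$. Apply Lemma 1. ∎

Symbols introduced from here on are local to their section or proof.

## 2. A LOWER BOUND FOR S\*

Zheng and Federgruen (Lemma 2b) prove that every optimal policy has $S^*\le\bar S^*:=\bar S_{c^*}$. We show that this bound is tight up to a term that depends only on $d$.

The difficulty is that $m(j)$ may converge arbitrarily slowly when $D$ is nearly periodic. We avoid it by comparing $S$ with the *random* level $S+D$. The next lemma controls the effect of this move uniformly over all distributions. Put

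$$e_j=1-[\,ER(j-d+D)-R(j-d)\,]\quad(j\ge0),\qquad A=d(92+2\ln d),$$

where $R(x)=0$ for $x<0$.

**Lemma 3.** *$\sum_{j\ge0}|e_j|\le A$, and $j|e_j|\le A$ for all $j$.*

**Proof.** Each $e_j$ is a polynomial in $p_1,\dots,p_d$, so by continuity we may assume $p_1>0$. Let $P(z)=Ez^D$ and

$$F(z)=\frac{1-P(z)}{1-z}=\sum_{j<d}\Pr(D>j)z^j .$$

This polynomial has no zero in the closed unit disk. Hence

$$\Theta(z)=\frac{z^{d-1}F(1/z)}{F(z)}=z^d\,\frac{P(1/z)-1}{1-P(z)}$$

is analytic on the closed disk, has modulus one on the unit circle, and satisfies $\Theta(1)=1$. It is thus a finite Blaschke product, and $\Theta(e^{i\theta})=e^{i\beta(\theta)}$ with $\beta$ smooth and nondecreasing and $\beta(0)=0$.

For $0<\theta\le\pi$, the number $1-P(e^{i\theta})$ has positive real part. Its argument $\alpha(\theta)\in(-\pi/2,\pi/2)$ tends to $-\pi/2$ as $\theta\downarrow0$. Therefore

$$0\le\beta(\theta)=d\theta-\pi-2\alpha(\theta)\le d\theta. \tag{4}$$

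The generating function of $R$ is $1/[(1-z)(1-P(z))]$, so

$$H(z):=\sum_{j\ge0}e_jz^j=\frac{1-\Theta(z)}{1-z}.$$

We bound the integral of $|H'|$ over the upper half of the circle.

First let $z=e^\zeta$ with $|\zeta|\le1/d$. For $0\le j<d$ we have $\operatorname{Re}z^j\ge e^{-1}\cos1>1/6$ and $|z^j|<3$. So $\Theta$ is analytic in this region and $|\Theta|\le18$. On $|\zeta|=1/d$ we have $|1-z|\ge1/(4d)$, whence $|H|\le76d$. The maximum principle and Cauchy's estimate give $|H'(e^{i\theta})|\le152d^2$ for $0\le\theta\le1/(2d)$.

For $1/(2d)\le\theta\le\pi$, the inequality $|1-e^{i\theta}|\ge2\theta/\pi$ gives

$$|H'(e^{i\theta})|\le\frac{\pi\beta'(\theta)}{2\theta}+\frac{\pi^2}{2\theta^2}.$$

By (4) and integration by parts, the integral of $\beta'(\theta)/\theta$ over this range is at most $d+d\ln(2\pi d)$. Altogether,

$$V:=\int_0^\pi|H'(e^{i\theta})|\,\mathrm d\theta\le76d+\frac\pi2\,d\,[1+\ln(2\pi d)]+\pi^2d\le A-1 .$$

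Cauchy's formula now gives $j|e_j|\le V/\pi$. Hardy's inequality (Duren 1970, Chapter 3) states that a function $g=\sum g_jz^j$ analytic on the closed disk satisfies $\sum|g_j|/(j+1)\le\frac12\int_{-\pi}^{\pi}|g(e^{i\theta})|\,\mathrm d\theta$. Taking $g=H'$ yields $\sum_{j\ge1}|e_j|\le V$. Finally, $e_0=1-p_d$. ∎

Let

$$w=\lceil d(280+6\ln d)\rceil .$$

**Theorem 1.** *Let $G$ be convex and $D\le d$. For every $c>G(y^*)$, every maximizer $S\in I_c$ of $\Phi_c$ satisfies $S\ge\bar S_c-w$. In particular, every optimal policy satisfies*

$$\bar S^*-w\le S^*\le\bar S^*.$$

**Proof.** Drop the subscript $c$. If $S<y^*$, then $f(S+1)>f(S)$ and $f$ is nondecreasing up to $S+1$, so $\Phi(S+1)>\Phi(S)$. Hence $u:=S-y^*\ge0$. Put $g=\bar S-S$ and suppose that $g>w$.

With $\Delta f(y)=f(y)-f(y-1)$ we have

$$\Phi(S)=\sum_y\Delta f(y)R(S-y).$$

The increments with $y\le y^*$ are nonnegative and sum to $f(y^*)$. The others are nonpositive. Since $f$ is concave and nonnegative on $[y^*,\bar S]$,

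$$f(S+l)\ge f(y^*)\,\frac{g-l}{g+u}\qquad(0\le l\le g). \tag{5}$$

*Case 1: $u\le g$.* By (2), the quantity $\mu[R(x+5d)-R(x)]$ is at least $4d$ for $x\ge0$ and at most $6d$ for all $x$. Thus

$$\mu[\Phi(S+5d)-\Phi(S)]\ge4d\,f(y^*)-6d\,[f(y^*)-f(S+5d)].$$

Since $g>15d$, (5) gives $f(S+5d)>f(y^*)/3$. The right side is therefore positive, a contradiction.

*Case 2: $u>g$.* By the definition of $e_j$,

$$E\Phi(S+D)-\Phi(S)=f(S+d)-\sum_{y\le S+d}\Delta f(y)\,e_{S+d-y}.$$

By Lemma 3 and (5), the terms with $y\le y^*$ have total absolute value at most

$$\frac{Af(y^*)}{u}\le\frac{2Af(S+d)}{g-d}.$$

For $y^*<y\le S+d$, concavity gives $|\Delta f(y)|\le f(S+d)/(g-d)$. By Lemma 3, these terms contribute at most $Af(S+d)/(g-d)$. Since $g-d>3A$ and $f(S+d)>0$, we obtain $E\Phi(S+D)>\Phi(S)$, again a contradiction.

The last assertion follows from Lemma 1b and the upper bound of Zheng and Federgruen. ∎

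A window of order $d$ is necessary. If $D\equiv d\ge2$, $G(y)=|y-d|$ and $K=d-1$, then $S^*=d$ and $\bar S^*=2d-1$.

## 3. THE ALGORITHM AND ITS COMPLEXITY

By Lemma 1a and Theorem 1, $c^*\le c$ holds if and only if one of the policies

$$(s_c,S),\qquad S\in I_c,\quad S\ge\bar S_c-w, \tag{6}$$

costs at most $c$. There are at most $w+1$ such policies, which suggests bisection on $c$.

**Algorithm**

*Step 0.* Set $l:=G(y^*)$ and $u:=l+K$. The incumbent is $(y^*-1,y^*)$.

*Step 1.* While $u-l>\varepsilon$:

- set $c:=(l+u)/2$ and estimate the cost of each policy in (6) to within $\varepsilon/8$;
- if some estimate is at most $c+\varepsilon/8$, make that policy the incumbent and set $u:=c+\varepsilon/4$;
- otherwise set $l:=c$.

**Theorem 2.**

a. *The algorithm finds an $\varepsilon$-optimal policy with $O(w\log(2+K/\varepsilon))$ evaluations.*

b. *Evaluation and Optimization can be solved in time polynomial in $d$ and the input length.*

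c. *An exactly optimal policy can be found with $O(w\log 2N)$ exact evaluations. The number of arithmetic operations is then polynomial in $d$ and the input length.*

**Proof.** a. Throughout the algorithm, $l\le c^*$ and the incumbent costs at most $u$. Each iteration at least halves $u-l-\varepsilon/2$.

b. The sequence $O_0,O_1,\dots$ is a Markov chain on $\{1,\dots,d\}$. It starts with the law of $D$, moves from $i>1$ to $i-1$, and moves from $1$ to a fresh copy of $D$. The law of $O_x$ is therefore obtained with $O(\log x)$ products of $d\times d$ stochastic matrices. While errors are below one in the row-sum norm, a product at most triples them, apart from its own rounding. So $O(\log x+\log d)$ guard bits suffice. Now (2) gives $R$ and $R_1$, which solves Evaluation. Part a then solves Optimization.

c. With exact evaluations, (6) decides whether $c^*\le G(y)$ for any $y$ that does not minimize $G$. Bisection on each side of $y^*$ thus determines $\{y:G(y)<c^*\}=\{s^0+1,\dots,S^0\}$ in $O(\log2N)$ tests. Convexity gives $\bar S^*\in\{S^0,S^0+1\}$. For $c=c^*$ and $s^0<S\le\bar S^*$, equality holds in (3) with $s=s^0$. Hence the best policy $(s^0,S)$ with $\max(s^0+1,S^0-w)\le S\le S^0+1$ is optimal. Exact evaluations are performed as in b, without rounding. ∎

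## 4. A FIXED NUMBER OF DEMAND VALUES

The demand values are now written in binary, so $d$ may be exponentially large.

### Evaluating a Policy

We use the following extension of the algorithm of Barvinok (1994); see De Loera et al. (2006, Lemmas 3.1 and 3.3). *In fixed dimension, the sum of a rational polynomial over the integer points of a rational polytope is computable in time polynomial in the input length and the degree.*

**Lemma 4.** *For fixed $k$, Evaluation is solvable in polynomial time. For unrestricted $k$, it is solvable in polynomial time with a #P oracle.*

**Proof.** Let $D=a_i$ with probability $q_i$. For $n\in\mathbb Z_+^k$, put $|n|=\sum n_i$ and $P(n)=|n|!\prod_i q_i^{n_i}/n_i!$. Then

$$R(x)=\sum_{a\cdot n\le x}P(n),\qquad R_1(x)=\sum_{a\cdot n\le x}(a\cdot n)P(n). \tag{7}$$

Take an integer $t\ge k$ with $x\le2^t$ and all $q_i\ge2^{-t}$. It suffices to compute these sums to within $2^{-t}$. The term $n=0$ is handled separately.

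*Removing atypical points.* Let $2^r\le l=|n|<2^{r+1}$, $\nu_i=lq_i$ and $\sigma_i=\lceil(q_i2^r)^{1/2}\rceil$. Call $n$ *typical* if $|n_i-\nu_i|\le12t\sigma_i$ for all $i$. For each $l$, the weights $P(n)$ form a multinomial law whose $i$th coordinate has variance at most $2\sigma_i^2$. Bernstein's inequality bounds its atypical mass by $2ke^{-12t}$. Removing the atypical points changes each sum by at most $2k\,2^{2t}e^{-12t}<2^{-t-1}$.

*The range of $\ln P$.* The standard bound for types (Cover and Thomas 2006, Section 11.1) gives

$$\ln P(n)\ge-k\ln(l+1)-\sum_i\,[\,n_i\ln(n_i/\nu_i)-n_i+\nu_i\,].$$

Let $n$ be typical. If $\nu_i\ge1$, then $\sigma_i\le2\sqrt{\nu_i}$, and the $i$th bracket is at most $(n_i-\nu_i)^2/\nu_i\le576t^2$. If $\nu_i<1$, then $n_i\le13t$ and $\nu_i\ge2^{-t}$, so the bracket is again $O(t^2)$. Thus $-O(kt^2)\le\ln P(n)\le0$.

*Polynomial approximation.* Partition the integers from $0$ to $2^t$ into singletons below the first power of two exceeding $6t$, and dyadic intervals from there on. On each part we can compute a rational polynomial of degree $O(t)$ that is within $2^{-8t}$ of $\ln l!$. On a dyadic interval, take $3t$ terms of Stirling's series, which leaves a remainder below $4(2\pi)^{-6t}$. Then expand $\ln l$ and the powers of $1/l$ about the midpoint.

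Specify the parts that contain $n_1,\dots,n_k$ and $|n|$. This divides the typical points of (7) among $O(t)^{k+1}$ rational polytopes. On each, we have a polynomial approximation of $\ln P(n)$. Substitute it into the Taylor polynomial of the exponential of degree $O(kt^2)$. The result has degree $O(kt^3)$ and approximates $P(n)$ with relative error below $2^{-3t-2}$. Both sums in (7) are at most $2^{2t+1}$, so this accuracy suffices. For fixed $k$, the polynomials have polynomial encoding length, and the quoted theorem computes their sums.

For unrestricted $k$, Stirling's series still gives each term of (7) to any polynomial number of bits in polynomial time. After scaling and rounding, each sum is a #P function. ∎

### Finding an Optimal Policy

By (2), if $B'=B-\mu_2/(2\mu)$, then

$$2\mu J(x)=B'^2-(x-B')^2+2B'\,EO_x+EO_x^2. \tag{8}$$

For large $B$, maximizing $J$ thus amounts to maximizing the expected overshoot near $B'$. We shall make the oscillation of the overshoot reproduce a trigonometric polynomial that is hard to minimize over the integers.

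Write $\mathbf e(x)=e^{2\pi ix}$. Let $\Xi$ be the set of the twelve vectors $\xi\in\mathbb Z^2$ with $0<|\xi|^2\le4$.

Manders and Adleman (1978) proved that the following problem is NP-complete: given natural numbers $\alpha,\beta,\gamma$, is there an integer $0\le z\le\gamma$ with $z^2\equiv\alpha\pmod\beta$? We may assume that $\alpha<\beta$ and $\alpha\le\gamma^2$. Put $H=\lfloor(\gamma^2-\alpha)/\beta\rfloor+1$. The minimum over $\mathbb Z^2$ of

$$q(n_1,n_2)=H^2(\alpha+\beta n_2-n_1^2)^2+n_2^2$$

is at most $H^2-1$ for a yes-instance and at least $H^2$ for a no-instance.

Choose $U\equiv5\pmod{13}$, just above a sufficiently large fixed polynomial in $\beta$ and $\gamma$. Put $Q=U^2+1$, a multiple of 13. Define

$$g(u)=\frac{U^2}{\pi^2}\sin^2\pi u,\qquad \sigma(v)=\frac U{2\pi}\sin2\pi v,$$

$$\Psi(u,v)=H^2[\alpha+\beta\sigma(v)-g(u)]^2+g(v),\qquad \psi(x)=\Psi(Ux/Q,\;x/Q).$$

**Lemma 5.**

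a. *$\min_{x\in\mathbb Z}\psi(x)$ is at most $H^2-3/4$ for a yes-instance and at least $H^2-1/4$ for a no-instance.*

b. *With $t(\xi)=U\xi_1+\xi_2$,*

$$\psi(x)=\psi_0+\sum_{\xi\in\Xi}\psi_\xi\,\mathbf e(-t(\xi)x/Q),\qquad 1\le|\psi_\xi|\le U^5,\quad|\psi_0|\le U^5 .$$

**Proof.** a. Reduce $(Ux/Q,x/Q)$ modulo 1 to a point $(u,v)\in[-\frac12,\frac12]^2$. Then

$$n_1=Uu+v,\qquad n_2=Uv-u$$

are integers. Conversely, every integer pair with $|n_1|+|n_2|<U/2$ arises in this way, from $x=n_1+Un_2$.

Suppose that $\psi(x)\le H^2$. Since $g(v)\ge(2Uv/\pi)^2$, we get $U|v|\le2H$, and then $g(u)\le\alpha+2\beta H+1$. So $U|u|,U|v|\le Z$, where $Z$ is polynomial in $\beta,\gamma$ and independent of $U$. We take $Z$ large enough that the same bounds hold for the pair given by a solution of the congruence.

In this region, Taylor's theorem shows that $g(u)$, $g(v)$ and $\sigma(v)$ differ from $n_1^2$, $n_2^2$ and $n_2$ by $O(Z^4/U)$. By the choice of $U$, $|\psi(x)-q(n_1,n_2)|\le1/4$. Both assertions follow.

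b. Put $A_1=U^2/(2\pi^2)$ and $A_2=\beta U/(2\pi)$. Then

$$\Psi=H^2[\alpha-A_1+A_1\cos2\pi u+A_2\sin2\pi v]^2+A_1(1-\cos2\pi v).$$

The coefficients at $(\pm1,0)$, $(\pm2,0)$, $(0,\pm2)$ and $(\pm1,\pm1)$ have moduli $H^2A_1(A_1-\alpha)$, $H^2A_1^2/4$, $H^2A_2^2/4$ and $H^2A_1A_2/2$. Those at $(0,\pm1)$ are $-A_1/2\pm iH^2A_2(A_1-\alpha)$. The bounds follow for large $U$. ∎

Let $\rho(y)$ be the representative of $y$ modulo $Q$ in $\{1,\dots,Q\}$, and let

$$\mathcal A=\{1,\ U,\ Q/13,\ 2Q/13,\ \dots,\ 12Q/13\}.$$

Given rates $\lambda_a$, let $Y=\sum_{a\in\mathcal A}aN_a$, where the $N_a$ are independent Poisson variables with means $\lambda_a$. Put $r(x)=E\rho(Y-x)$.

**Lemma 6.** *One can compute in polynomial time positive rational rates $\lambda_a$, and rationals $\theta\ge1$ and $0<\delta\le1$, such that $\max_x r(x)\ge\theta+\delta$ for a yes-instance and $\max_xr(x)\le\theta-\delta$ for a no-instance.*

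**Proof.** Fourier expansion modulo $Q$ gives

$$r(x)=\frac{Q+1}2+\sum_{t\not\equiv0}\hat\rho(t)\,\phi(t)\,\mathbf e(-tx/Q), \tag{9}$$

where $\phi(t)=E\,\mathbf e(tY/Q)$ and $\hat\rho(t)=1/(1-\mathbf e(t/Q))$. Note that $1/2\le|\hat\rho(t)|\le Q$. The jumps $1$ and $U$ will damp the unwanted frequencies, and the other twelve jumps will tune the frequencies $t(\xi)$.

Let $\tau=C\ln U$, where $C$ is an absolute integer constant fixed below. We take $U$ large enough that $\tau\le Q$. The implied constants below are then independent of $C$.

*Damping.* Represent a frequency $t$ by its residue of least absolute value, and let $t'$ be the corresponding residue of $Ut$. Since $U^2\equiv-1\pmod Q$, the vector

$$\xi=\big((Ut-t')/Q,\ (t+Ut')/Q\big)$$

is integral. It satisfies $t=t(\xi)$ and $t^2+t'^2=Q|\xi|^2$. For $t=t(\xi)$ with $\xi\in\Xi$, this construction returns the same $\xi$.

Set $\lambda_1=\lambda_U=\tau Q/(2\pi^2)$. These two jumps contribute to $\phi(t)$ the factor $e^{\ell(t)}$, where

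$$\ell(t)=\lambda_1[\mathbf e(t/Q)+\mathbf e(t'/Q)-2],\qquad \operatorname{Re}\ell(t)=-2\lambda_1\Big[\sin^2\frac{\pi t}Q+\sin^2\frac{\pi t'}Q\Big].$$

Hence

$$\operatorname{Re}\ell(t)=-\tau|\xi|^2+O(1)\ \text{ if }|\xi|^2\le32,\qquad \operatorname{Re}\ell(t)\le-\frac4{\pi^2}\tau|\xi|^2\le-13\tau\ \text{ otherwise.} \tag{10}$$

*Tuning.* As $\xi$ runs through $\Xi$, the number $t(\xi)\equiv5\xi_1+\xi_2$ runs through the twelve nonzero residues modulo 13. We may therefore define a function $L$ on the residues modulo 13 by $L(0)=10\tau$ and

$$e^{L(t)}=-\psi_\xi\,e^{-2\tau-\ell(t)}/\hat\rho(t)\qquad(t=t(\xi),\ \xi\in\Xi).$$

Choose the logarithms so that $|\operatorname{Im}L|\le4$ and $L(-t)=\overline{L(t)}$. By (10) and Lemma 5b,

$$L(t(\xi))=\tau(|\xi|^2-2)+O(\ln U). \tag{11}$$

Define the real numbers $\nu_j=\frac1{13}\sum_{t\bmod13}L(t)\,\mathbf e(-jt/13)$. By (11),

$$13\nu_j=\tau\Big[10+\sum_{\omega=2\pi j/13,\ 10\pi j/13}(4\cos2\omega-2\cos\omega)\Big]+O(\ln U).$$

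Since $4\cos2\omega-2\cos\omega\ge-33/8$, the bracket is at least $7/4$. Thus all $\nu_j$ are positive when $C$ is large. Set $\lambda_{jQ/13}=\nu_j$ for $j=1,\dots,12$. Then

$$\phi(t)=e^{\ell(t)}\,e^{L(t)-10\tau},$$

and the second factor, being a characteristic function, has modulus at most one. By construction,

$$\hat\rho(t)\phi(t)=-e^{-12\tau}\psi_\xi\qquad(t=t(\xi),\ \xi\in\Xi).$$

*The other frequencies.* Every other nonzero frequency has $|\xi|^2\ge5$. If $|\xi|^2\ge13$, then (10) gives $|\phi(t)|=O(e^{-13\tau})$. If $5\le|\xi|^2<13$, then $t\not\equiv0\pmod{13}$, because $5\xi_1+\xi_2\equiv0$ forces 13 to divide $|\xi|^2$. By (11), $\operatorname{Re}L(t)\le2\tau+O(\ln U)$, and so

$$\ln|\phi(t)|\le-5\tau+2\tau-10\tau+O(\ln U).$$

Substitution in (9) yields

$$\Big|\,r(x)-\frac{Q+1}2+e^{-12\tau}[\psi(x)-\psi_0]\,\Big|\le U^{O(1)}e^{-13\tau}.$$

Fix $C$ large enough that the right side is also at most $e^{-12\tau}/16$. Put

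$$\theta=\frac{Q+1}2-e^{-12\tau}\Big(H^2-\frac12-\psi_0\Big),\qquad\delta=\frac{e^{-12\tau}}8=\frac{U^{-12C}}8 .$$

By Lemma 5a, the required inequalities hold with $\delta/2$ to spare. Changing the rates by a total of $\eta$ changes $r$ by at most $Q\eta$. We may therefore round the rates and $\theta$ to $O(\log U)$ bits. ∎

**Theorem 3.** *Fix $k\ge15$ and consider instances with at most $k$ demand values, written in binary.*

a. *Evaluation is solvable in polynomial time.*

b. *Threshold is NP-complete, already in the standard model.*

c. *Optimization is solvable in polynomial time if and only if P = NP.*

**Proof.** Part a is contained in Lemma 4. By Lemma 1, some optimal policy has polynomial encoding length. Guessing a policy and evaluating it to within $\varepsilon/3$ places Threshold in NP.

For hardness, take the data of Lemma 6 and let $\Lambda=\sum\lambda_a$. Choose an integer $n\ge3$ of polynomial length with

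$$Q(5\Lambda/n+\Lambda^2/n^2)\le\delta/4,\qquad n^2\ge2Q/\delta .$$

Let $D=a$ with probability $\lambda_a/n^2$ for $a\in\mathcal A$, and $D=Q$ otherwise. This demand has 15 values. Set $B'=n^2Q$ and $B=B'+\mu_2/(2\mu)\le B'+Q$. We claim that

$$|EO_x-r(x)|\le\delta/4\qquad(B'-2nQ\le x\le B). \tag{12}$$

Consider the event that at most $n$ of the first $n^2-2n$ demands differ from $Q$, and that the next $4n$ demands all equal $Q$. By Markov's inequality and the union bound, it fails with probability at most $5\Lambda/n$. On this event,

$$T_{n^2-2n}\le x<T_{n^2+2n}.$$

The level $x$ is thus crossed during the run of demands equal to $Q$, and $O_x=\rho(T_{n^2}-x)$.

The number of demands other than $Q$ among the first $n^2$ is binomial. Its total variation distance from the Poisson law with mean $\Lambda$ is at most $\Lambda^2/n^2$ (Le Cam 1960). The same bound therefore holds between $T_{n^2}$ and $Y$ modulo $Q$. This proves (12).

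Now put $K=(B'^2+2B'\theta)/(2\mu)$. By (8),

$$2\mu[J(x)-K]=-(x-B')^2+2B'(EO_x-\theta)+EO_x^2. \tag{13}$$

Note that $Q^2\le B'\delta/2$. For a yes-instance, choose a maximizer $x$ of the periodic function $r$ in $(B'-Q,B']$. Then (13) is at least $-Q^2+3B'\delta/2>0$.

For a no-instance, (13) is at most $-3B'\delta/2+Q^2\le-B'\delta$ in the range of (12). For smaller $x$, it is at most $-4B'Q+2B'Q+Q^2\le-B'\delta$. Lemma 2, with $\eta=B'\delta/(2\mu)$, completes the proof of b.

An algorithm for Optimization, followed by one evaluation, decides Threshold. Conversely, if P = NP, binary search minimizes in polynomial time the cost estimate supplied by a. This proves c. ∎

## 5. GENERAL DEMAND DISTRIBUTIONS

The following problem, E-MAJSAT, is NP^PP-complete (Littman, Goldsmith and Mundhenk 1998). Given a Boolean circuit with inputs $(x,y)$, where $x\in\{0,1\}^r$, and a positive integer $\kappa$, decide whether some $x$ has $\#(x)\ge\kappa$. Here $\#(x)$ counts the $y$ for which the circuit accepts.

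We pass from this problem to the mode of a sum, then to its tail function, and then to identically distributed summands. By an *explicit sum* we mean a sum of independent nonnegative integer random variables, each given by a list of values and rational probabilities. All constructions in this section take polynomial time.

**Lemma 7.** *From an instance of E-MAJSAT one can construct an explicit sum $W$ and rationals $\theta>0$ and $0<\delta\le1$ such that $\omega:=\max_j\Pr(W=j)$ is at least $\theta$ for a yes-instance and at most $\theta-\delta$ for a no-instance.*

**Proof.** Write the circuit with NAND gates. For a gate with inputs $u_a,u_b$ and output $u_c$, introduce a slack bit $u_e$ and the equation $u_a+u_b+2u_c-u_e=2$. Require the output of the circuit to be one. We obtain a system $Mu=v$ in $u\in\{0,1\}^n$. Its solutions correspond bijectively to the accepted pairs $(x,y)$, with $x=(u_1,\dots,u_r)$.

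Let $\eta=2^{-r-2}/(2n+1)$ and take the following independent variables:

- $\sigma_0$, equal to $1$ with probability $\eta$ and to $0$ otherwise;
- $\sigma_1,\dots,\sigma_n$, equal to $1$ and to $-1$ with probability $\eta$ each, and to $0$ otherwise;
- fair bits $\beta_1,\dots,\beta_r$.

With $\sigma^+=(\sigma_1^+,\dots,\sigma_n^+)$, the vector

$$\big((|\sigma_j|-\sigma_0)_{1\le j\le n},\ \ M\sigma^+-\sigma_0v,\ \ (\sigma_i+\beta_i)_{1\le i\le r}\big)$$

is a sum of independent vectors, one for each variable. Its first block vanishes exactly when $\sigma_0,\dots,\sigma_n$ are all zero or all nonzero. Let $P_0$ be the probability that they are all zero. For $x\in\{0,1\}^r$, the value $(0,0,x)$ has probability

$$2^{-r}[P_0+\eta^{n+1}\#(x)].$$

Every other value has probability at most $1-P_0\le2^{-r-2}<2^{-r}P_0$.

Translate the summands to make them nonnegative, and read the coordinates as digits in a base large enough to prevent carries. This defines $W$. Take $\theta=2^{-r}(P_0+\eta^{n+1}\kappa)$ and $\delta=2^{-r}\eta^{n+1}$. ∎

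**Lemma 8.** *One can construct an explicit sum $Z=X_1+\dots+X_n$, with $n\ge2$ and all $X_i\le v$, and rationals $C_1$ and $0<\lambda\le1/(16\,n\,n!\,v)$, such that the function $L(t)=t+\Pr(Z>t)/\lambda$ on the integers $t\ge0$ has minimum $C_1-\omega/2$.*

**Proof.** Let $q\ge2$ be a power of two with $W\le q-1$. Let $V$ be the sum of two independent terms. The first is uniform on $\{0,\dots,q-1\}$, and is thus an explicit sum of scaled bits. The second equals $0$, $q-1$ and $q+1$ with probabilities $\frac12,\frac14,\frac14$. Direct counting gives

$$4q\Pr(V\le t)\le2(t+1)+\mathbf 1\{t=q-1\}\qquad(t\ge0),$$

with equality for $t\le2q-2$. For $Z_0=W+V$ and $t\ge q-1$, it follows that

$$t+2q\Pr(Z_0>t)\ge2q-1+EW-\tfrac12\Pr(W=t-q+1),$$

again with equality for $t\le2q-2$.

Let $z$ be the largest value of $Z_0$. Obtain $Z$ by adding to $Z_0$ an independent variable that equals $z-q+1$ with probability $\eta$ and $0$ otherwise. Put $\lambda=\eta/(2q)$. For $t\ge z$,

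$$L(t)=t+2q\Pr(Z_0>t-z+q-1).$$

The minimum over $t\ge z$ is therefore $z+q+EW-\omega/2\le2z$. For $t<z$ we have $L(t)\ge\Pr(Z_0=z)/\lambda$, which exceeds $2z$ when $\eta$ is small. Since $n$ and $v$ do not depend on $\eta$, the bound on $\lambda$ can be met as well. ∎

**Lemma 9.** *One can construct a nonnegative integer random variable $\xi$, given by a list, and rationals $\lambda'>0$ and $C_2$ with the following property. If $Y$ is the sum of $n$ independent copies of $\xi$, then $L'(t)=t+\Pr(Y>t)/\lambda'$ has minimum $C_2-\omega/2$ over the integers $t\ge0$. Moreover, $\lambda'$ can be made arbitrarily small without changing the possible values of $\xi$.*

**Proof.** Put

$$\Gamma=\lceil2n^{n+2}/\lambda\rceil,\qquad u_i=4nv\,\Gamma^{n-i},\qquad U_i=u_1+\dots+u_i,\qquad t^*=U_n+nv,$$

with $U_0=u_{n+1}=0$. For $1\le i\le n$,

$$t^*-U_i\le nu_{i+1}+nv\le u_i/2. \tag{14}$$

Choose any rational $\eta_1\in(0,1/\Gamma]$ and set $\eta_2=\dots=\eta_n=1/\Gamma$. With probability $\eta_i$, let $\xi$ be of *type $i$* and have the law of $u_i+X_i$. With the remaining probability, let $\xi=0$.

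The products $P_i=\eta_1\cdots\eta_i$ are proportional to $u_i$. Setting $\lambda'=\lambda\,n!\,P_n$ and using the bound on $\lambda$, we obtain

$$\lambda P_i\le\lambda'u_i\le P_i/4. \tag{15}$$

Count the types among the $n$ copies. There are three possibilities.

- Every type occurs once. This has probability $n!P_n$, and $Y$ then has the law of $U_n+Z$.
- The first type whose count is not one is absent. Then $Y<U_n$, by (14).
- The first such type, say $i$, occurs at least twice. Call this event $E_i$. Then $Y\ge U_i+u_i\ge t^*+u_i/2$.

Consequently, for $U_n\le t\le t^*$,

$$L'(t)=U_n+\sum_i\Pr(E_i)/\lambda'+L(t-U_n).$$

Each $\Pr(E_i)$ is a sum of at most $n$ multinomial probabilities, and can be computed exactly. Also, $L$ attains its minimum in $[0,nv]$. It remains to show that $L'(t)\ge L'(t^*)$ outside $[U_n,t^*]$.

Let $t>t^*$. The union bound and (15) give

$$\Pr(E_i)\le n^{n+1}P_i/\Gamma\le\lambda'u_i/(2n).$$

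Only the events $E_i$ with $u_i/2\le t-t^*$ meet $\{t^*<Y\le t\}$. Hence $\Pr(t^*<Y\le t)\le\lambda'(t-t^*)$, as required.

Now let $U_{i-1}\le t<U_i$. With probability at least $P_i(1-n/\Gamma)^n\ge P_i/2$, the first $i$ copies have types $1,\dots,i$ and the others are zero. In that case $t<Y\le t^*$. By (14) and (15),

$$\Pr(t<Y\le t^*)\ge2\lambda'u_i\ge\lambda'(t^*-t),$$

again as required. Finally, $\lambda'$ is proportional to the free parameter $\eta_1$. ∎

**Theorem 4.** *Let the demand be given by an arbitrary finite list of values in binary. The following statements hold both in general and for the standard model.*

a. *Evaluation is equivalent to #P under polynomial-time Turing reductions.*

b. *Threshold is NP^PP-complete.*

c. *Optimization can be solved in polynomial time with an oracle for Evaluation (on arbitrary instances) if and only if NP^PP = P^PP.*

**Proof.** a. The upper bound is in Lemma 4. For the lower bound, consider the #P-hard problem of counting the subsets of positive integers $b_1,\dots,b_n$ with a given sum $t\le\sum b_i$. Take $\Gamma>n\sum b_i$, and let $D$ be uniform on the $2n$ values

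$$\Gamma^{n+2}+\Gamma^i,\qquad\Gamma^{n+2}+\Gamma^i+b_i\qquad(1\le i\le n).$$

Let $x=n\Gamma^{n+2}+\sum_{i=1}^n\Gamma^i+t$. A comparison of digits shows that $m(x)$ is $n!/(2n)^n$ times the desired count. By (1), the costs of the policy $(0,x+1)$ under $K=2$ and $K=1$ differ by $1/R(x)$. Four evaluations thus determine $m(x)=R(x)-R(x-1)$.

b. Guessing a policy and using a shows membership. For hardness, take the data of Lemma 9 and let $\bar\xi$ be the largest value of $\xi$. Put

$$B=(n+1)/\lambda',\qquad A=\lfloor B/(n+\tfrac12)\rfloor,\qquad D=A+\xi .$$

Choose $\lambda'$ so small that $A\ge8n^2\bar\xi$ and $\lambda'(n\bar\xi)^2\le\delta/2$. Then $nA+A/2\le B<(n+1)A$. Every integer $x\in[0,B]$ has the form $iA+t$ with $0\le i\le n$ and $0\le t<A$, and

$$J(x)=\sum_{l=0}^{i}E\big[(B-x+T_l)\mathbf 1\{T_l\le x\}\big].$$

Let $J_0=\sum_{l=0}^n(B-lA+lE\xi)$. If $i<n$, dropping the indicators gives

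$$J(x)\le J_0-A/2+n^2\bar\xi .$$

If $i=n$, only the last indicator can vanish, and $T_n=nA+Y$. Therefore

$$J(nA+t)=J_0-(n+1)L'(t)-E(Y-t)^+. \tag{16}$$

At $t=n\bar\xi$ this equals $J_0-(n+1)n\bar\xi$, which exceeds the bound for $i<n$. So $J^*$ is attained with $i=n$.

Let $t^0$ minimize $L'$. Since $L'(t^0)\le L'(n\bar\xi)=n\bar\xi$, we have $t^0\le n\bar\xi$ and $\Pr(Y>t^0)\le\lambda'n\bar\xi$. Hence $E(Y-t^0)^+\le\delta/2$. With $C_3=J_0-(n+1)C_2$, (16) gives

$$C_3+\frac{n+1}2\,\omega-\frac\delta2\ \le\ J^*\ \le\ C_3+\frac{n+1}2\,\omega .$$

Set $K=C_3+(n+1)\theta/2-\delta/2$. This is positive, since $J^*\ge J(0)=B$ implies $K\ge B-n$. By Lemma 7, a yes-instance has $J^*\ge K$ and a no-instance has $J^*\le K-\delta$. Lemma 2 completes the reduction.

c. Such an algorithm would, by a, put Threshold in P^PP. Part b would then give NP^PP = P^PP. Conversely, assume this equality. Whether some policy in a given range has estimated cost below a given number is a question in NP^PP. Binary search on such questions solves Optimization with a PP oracle, and by a, Evaluation can simulate that oracle. ∎

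## APPENDIX

### Comparison With Existing Results

Zheng and Federgruen measure their search against an evaluation procedure whose work is quadratic in $S-s$. Theorem 2 shows that, for convex costs and tabulated demands, their conclusion survives in polynomial form when evaluation is made exponentially faster. Theorems 3 and 4 show that it fails for binary-encoded demands, unless the stated complexity classes coincide.

Roberts (1962) used renewal theory to approximate optimal policies when the cost parameters are large and the demand distribution is fixed. Theorem 1 holds for all parameter values, and its window does not depend on the rate of convergence in the renewal theorem.

Halman et al. (2009) and Halman, Orlin and Simchi-Levi (2012) give approximation schemes for finite horizon models. Their running times are polynomial in $1/\varepsilon$, whereas we require time polynomial in $\log(1/\varepsilon)$. Counting hardness of the kind in Theorem 4a is familiar from Halman et al. and, for Markov chains with binary costs, from Haase and Kiefer (2015). The substance of Theorem 4 lies in parts b and c.

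The conversion of a quadratic congruence into a quartic in two integer variables appears in De Loera et al. (2006). Nguyen and Pak (2021) use it to show that minimizing the number of lattice points over the translates of a polytope is NP-hard in dimension six, although each translate can be counted in polynomial time. Theorem 3 is a result of the same kind. Their construction assembles polytopes, while ours realizes the objective in the renewal function of a single distribution.

Our results have the following limits.

- The constants in Theorem 1 are large, and we claim no practical advantage on small instances. We do not know whether its logarithmic factor is needed.
- The bit complexity bound of Theorem 2 concerns ε-optimal policies. The exact version counts arithmetic operations.
- The hardness results do not exclude approximation schemes that are polynomial in $1/\varepsilon$.
- The complexity of Optimization with 2 to 14 demand values remains open.
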